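# Sharp flow decay rates for hybrid Lyapunov-based stabilization of bipedal locomotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid linear inverted pendulum of Bertollo, Lunardi, Del Prete and Zaccarian. Their design requires a matrix inequality for the foot switches and, between switches, an error decay rate above the pendulum frequency $\omega$. We prove that local exponential stability of the longitudinal motion needs neither requirement. For every gait and every controller, linear or not, it suffices that a quadratic norm of the error decays at rate $\omega/2$ along flows, or that an arbitrary norm decays at rate $3\omega/4$. These constants cannot be lowered to $0.496$ and $0.713$. With $T$ the step period, we compute the exact worst-case threshold for linear feedback (all gaits), for quadratic norms ($\omega T\ge 2.4$) and for arbitrary norms ($\omega T\ge1.5$). The lower bounds come from explicit Lipschitz feedback laws. No finite rate suffices for all controllers if nonconvex Lyapunov functions are allowed, or if the lateral motion is included with coupled gains.

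## 1 Introduction

A walking robot can correct its tracking error while a foot is on the ground, but each change of foot may amplify that error. A standard remedy is to make the error decay quickly during stance. Since fast decay is expensive for a robot with small feet, one would like to know how much of it is needed.

That sufficiently fast convergence overcomes the impacts is the principle behind [2] and the rapidly exponentially stabilizing control Lyapunov functions of [3]. The latter certify every Lipschitz feedback satisfying a decay inequality, and so allow the input to be chosen by online optimization [4]. Related sufficient conditions are available for global-position tracking [5] and for general hybrid trajectories [6, 7]. Such conditions weigh the decay along flows against a bound on the growth across jumps. The rate they require therefore depends on the chosen Lyapunov function or family of controllers.

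Bertollo, Lunardi, Del Prete and Zaccarian [1] obtained an explicit number for a linear inverted pendulum whose steps are triggered by the position of the center of mass. Their linear matrix inequalities (LMIs) impose a flow decay rate $\alpha$ and a separate jump condition. They are feasible exactly when $\alpha>\omega$ [1, Proposition 2], so the feedback must speed up even the naturally stable mode of the pendulum. Nonlinear stabilizers, more general Lyapunov functions and the lateral motion are listed in [1] as future work.

In this paper, we determine how far the rate can be lowered when the jump condition is removed altogether, and we address each of these three extensions. Let $\gamma:=2\omega T\tanh(\omega T/2)$. Above the following thresholds, every controller in the class is locally exponentially stabilizing. Below them, some controller in the class is destabilizing.

| Feedback | Lyapunov function for the flow | Threshold $\alpha$ | Gaits |
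|---|---|---|---|
| saturated linear | quadratic norm | $\cosh\alpha T=\max_{0\le\theta\le\pi}\left(\frac{\gamma\sin\theta}{2\theta}-\cos\theta\right)$ | all |
| arbitrary | quadratic norm | $e^{\alpha T}=\gamma-1$ | $\omega T\ge2.4$ |
| arbitrary | any norm | $(e^{\alpha T}-1)\ln\frac{2}{1-e^{-\alpha T}}=\gamma$ | $\omega T\ge1.5$ |
| arbitrary | homogeneous, possibly nonconvex | $+\infty$ | all |

The two middle rows are the main contribution. At a fixed decay rate, one jump can multiply a sufficiently eccentric norm by an arbitrarily large factor. The usual comparison of flows and jumps thus gives no finite threshold for these classes. We show that, by convexity, a large increase of the norm at a jump forces the position error to move slowly relative to that norm. The next steps then arrive before the increase can be turned into position error.

The first row is a short calculation with known tools: the linearization of reference spreading [8, 9] and the Kronig–Penney discriminant [10]. The least damping that suppresses a bounded parametric excitation was studied in [11]. Here the excitation is given, and the worst case is taken over the feedback and the norm. Following a worst trajectory over half a turn is an idea from planar switched systems [12].

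Section 2 recalls the model. Section 3 defines the controller classes and gives a growth bound and a destabilizing feedback. Section 4 shows that the two match. Section 5 evaluates the thresholds, and Section 6 treats the lateral motion.

## 2 Hybrid model

### 2.1 Longitudinal dynamics and reference signal

In the model of [1], $x=(x_p,x_v)$ contains the position and velocity of the center of mass relative to the stance foot. The input $u\in[-\bar u,\bar u]$ is the center of pressure, and $\tau\in[-T,2T]$ is a timer. The dynamics is

$$
\begin{aligned}
&\dot x=Ax+Bu, &&\dot\tau=1, &&|x_p|\le\bar r,\\
&x^+=x-(2\bar r,0), &&\tau^+=\tau-T, &&x_p=\bar r,
\end{aligned}
\qquad
A=\begin{bmatrix}0&1\\ \omega^2&0\end{bmatrix},\quad B=\begin{bmatrix}0\\-\omega^2\end{bmatrix}.
\tag{1}
$$

The reference is $x_r(\tau)=e^{A\tau}(-\bar r,\bar v)$, where $\bar v$ is determined by $x_r(T)=(\bar r,\bar v)$. We write

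$$
h:=\frac{\omega\bar r}{\bar v}=\tanh\frac{\omega T}{2},\qquad \gamma=2\omega Th .
$$

The tracking error is $\varepsilon=(\varepsilon_p,\varepsilon_v):=x-x_r(\tau)$, and $\mathcal A$ is the set where $\varepsilon=0$. Solutions are indexed by the time $t$ and the number of jumps $j$.

We call $\mathcal A$ *locally exponentially stable* (LES) if maximal solutions with small initial error are complete and satisfy $|\varepsilon(t,j)|\le Ce^{-ct}|\varepsilon(0,0)|$ for fixed $C,c>0$. We call it *unstable* if solutions with arbitrarily small initial error leave a fixed neighborhood of $\mathcal A$.

### 2.2 Error dynamics

Along flows, $\dot\varepsilon=A\varepsilon+Bu$. The timer dynamics gives $|t-jT|\le3T$.

The reference velocity has a positive lower bound. Hence, as long as $|\varepsilon|\le\delta$ with $\delta$ small, we have $x_v>0$ and $\tau$ is within $O(\delta)$ of $[0,T]$. Each flow interval then lasts at most $T+O(\delta)$, and consecutive jumps are $T+O(\delta)$ apart.

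The following lemma, proved in Appendix A, rewrites the nonlinear jump map of [1, Lemma 1] as a multiple of a shear.

**Lemma 1.** *At a jump, let $\chi:=\tanh(\omega(T-\tau)/2)$. Then*

$$
\varepsilon^+=\lambda\begin{bmatrix}1&0\\-\kappa&1\end{bmatrix}\varepsilon,\qquad
\lambda=\frac{1+h\chi}{1-h\chi},\qquad
\kappa=\omega h\Big(1+\frac{x_v}{\bar v}\Big)\frac{1-\chi^2}{1-h^2\chi^2}.
$$

*In particular, $\lambda=1+O(|\varepsilon|)$ and $T\kappa=\gamma+O(|\varepsilon|)$.*

Let $\Lambda_j$ be the product of the factors $\lambda$ of the first $j$ jumps. Given a rate $\alpha$ and a time unit $S>0$, define

$$
y:=\frac{e^{\alpha t}}{\Lambda_j}\,\varepsilon_p,\qquad z:=\frac{Se^{\alpha t}}{\Lambda_j}\,(\varepsilon_v+\alpha\varepsilon_p).
\tag{2}
$$

Derivatives of $y$ and $z$ will always refer to the rescaled time $t/S$. These variables satisfy exactly $\dot y=z$ along flows, and $y^+=y$, $z^+=z-S\kappa y$ at jumps.

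## 3 Feedback control classes

### 3.1 Rates and thresholds

A *controller* is any causal rule producing a measurable input $|u|\le\bar u$, for which solutions exist from all states near $\mathcal A$ and can be continued while they stay near $\mathcal A$. It may be nonlinear, time-varying or discontinuous.

A *certificate* is a continuous positive definite function $V$ with $V(c\varepsilon)=|c|V(\varepsilon)$ for all real $c$. A controller *has rate $\alpha$ with certificate $V$* if $e^{\alpha t}V(\varepsilon)$ is nonincreasing along flows in some neighborhood of $\varepsilon=0$. Nothing is assumed about $V$ at jumps. We consider four nested classes.

- **L:** $u=K\varepsilon$ near $\varepsilon=0$, and $V$ is a quadratic norm $\sqrt{\varepsilon^\top P\varepsilon}$. This includes the feedback of [1].
- **Q:** the controller is arbitrary and $V$ is a quadratic norm.
- **N:** the controller is arbitrary and $V$ is any norm, that is, any convex certificate.
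- **H:** the controller and the certificate are both arbitrary.

For each class, the threshold $\alpha_L$, $\alpha_Q$, $\alpha_N$ or $\alpha_H$ is the infimum of the $\alpha>0$ such that every controller of rate $\alpha$ in the class makes $\mathcal A$ LES. We set $\inf\emptyset=+\infty$.

### 3.2 A growth bound independent of the norm

Call a norm $N(y,z)$ *admissible* if $\min_zN(1,z)=1$ and the minimum is attained at $z=-\mu$ for some $\mu\ge0$. Put

$$
w:=z+\mu y,\qquad \nu:=N(0,1).
$$

Then $N\ge|y|$, with equality when $w=0$.

In this subsection $\gamma>0$ is a free parameter. A *$\gamma$-trajectory* consists of flow intervals $I_0,I_1,\dots$, each of length at most one, separated by *kicks*

$$
y^+=y,\qquad z^+=z-\gamma_jy,\qquad 0\le\gamma_j\le\gamma .
$$

On each interval, $(y,z)$ is continuous, $\dot y=z$, and $N(y,z)$ is nonincreasing.

Two facts hold on any part of a trajectory where $w\le0$.

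- **(F1)** The function $e^{\mu t}y$ is nonincreasing. Thus $y$ is nonincreasing while positive, and stays nonpositive once it is nonpositive.
- **(F2)** A kick with $y\le0$ does not increase $N$, because it moves $z$ toward a minimizer of the convex function $N(y,\cdot)$.

In any case, a kick increases $N$ by at most $\gamma\nu|y|$.

A *swing* is a finite $\gamma$-trajectory that starts at $(1,-\mu)$ and has $w\le0$ throughout. Its *gain* $\rho$ is the final value of $-y$. Define the increasing bijection $\Phi:(1,\infty)\to(0,\infty)$ and the constant $\gamma_0$ by

$$
\Phi(\rho):=(\rho-1)\ln\frac{2\rho}{\rho-1},\qquad \gamma_0:=\Phi(5/2)\approx1.806 .
$$

The key estimate is the next lemma, whose proof is in Appendix B.

**Lemma 2.** *Consider a swing with gain $\rho>1$ and $n$ kicks, of which $m$ occur at $y>0$. Let $d:=n-m+1$. Then $m\ge1$, and the following hold.*

*(a) $\rho\le1+md\gamma/\ln2$.*

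*(b) If $n=1$, then $\Phi(\rho)\le\gamma$ when $\rho\ge5/2$, and $\rho\le1+13\gamma/14$ when $\rho\le5/2$.*

*(c) If $N$ is a quadratic norm, then $\rho\le\max\{1+(m-\tfrac12)d\gamma,\ md\gamma-1\}$.*

We introduce the right-continuous functions

$$
\Gamma_Q(\gamma):=\begin{cases}\gamma-1,&\gamma\ge4,\\ \max\{1+\frac{\gamma}{2},\,e^{0.496\sqrt\gamma}\},&\gamma<4,\end{cases}
\qquad
\Gamma_N(\gamma):=\begin{cases}\Phi^{-1}(\gamma),&\gamma\ge\gamma_0,\\ \max\{1+\frac{13\gamma}{14},\,e^{0.69\sqrt\gamma}\},&\gamma<\gamma_0.\end{cases}
$$

**Proposition 1.** *Let $N$ be admissible. Let $\Gamma=\Gamma_N(\gamma)$, or $\Gamma=\Gamma_Q(\gamma)$ if $N$ is quadratic. There is $C=C(N,\gamma)$ such that every $\gamma$-trajectory with initial norm $N_0$ satisfies $N\le C\Gamma^jN_0$ on $I_j$.*

**Proof:** We first show that a swing with $n$ kicks has gain $\rho\le\Gamma^n$. We may assume $\rho>1$. For $n=1$, the claim follows from Lemma 2(b) and (c).

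For $n\ge2$, the relation $m+d=n+1$ gives

$$
md\le2^{n-1},\qquad md\le n^2/2,\qquad (m-\tfrac12)d\le3n^2/8 .
\tag{3}
$$

The first bound uses $m\le2^{m-1}$ and $d\le2^{d-1}$. The other two are checked directly for $n=2$, and follow from the arithmetic-geometric mean inequality for $n\ge3$.

In the quadratic case with $\gamma\ge4$, Lemma 2(c) gives

$$
\rho\le2^{n-2}(1+2\gamma)\le2^{n-2}(\gamma-1)^2\le\Gamma^n .
$$

In the general case with $\gamma\ge\gamma_0$, we have $\Gamma\ge5/2$, and therefore

$$
2\gamma/\ln2\le2(\Gamma-1)\log_2(10/3)\le\tfrac72(\Gamma-1)\le\Gamma^2-1 .
$$

Lemma 2(a) then gives $\rho\le2^{n-2}\Gamma^2\le\Gamma^n$.

For the remaining values of $\gamma$ we use

$$
\ln(1+X^2)\le0.8095X\quad(X\ge0),\qquad \ln(X^2/2-1)\le0.494X\quad(X>\sqrt2).
\tag{4}
$$

The first follows from convexity on $[0,1]$, and from concavity and the tangent at $X=2$ on $[1,\infty)$. The second follows from concavity and the tangent at $X=4.5$. Take $X=n\sqrt\gamma$. Lemma 2, (3) and (4) give, in the quadratic and general cases respectively,

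$$
\rho\le\max\{1+\tfrac38X^2,\ \tfrac12X^2-1\}\le e^{0.496X},\qquad \rho\le1+\frac{X^2}{2\ln2}\le e^{0.69X}.
$$

This proves the claim about swings.

Now take any $\gamma$-trajectory, and let $Y_j$ be the maximum of $|y|$ on $I_0\cup\dots\cup I_j$. We prove by induction that

$$
Y_j\le C_0\Gamma^jN_0,\qquad C_0:=\sup_{i\ge0}(1+i\gamma\nu)\Gamma^{-i}.
$$

This is clear if $j=0$ or $Y_j=Y_{j-1}$. Otherwise, let $p$ be the first point of $I_j$ where $|y|=Y_j$. On $I_j$ before $p$ we have $w\ne0$, since a zero of $w$ would give $Y_j\le N(p)\le|y|$ at that earlier point. Fill in each kick by a vertical segment, so that the trajectory becomes a continuous path.

Suppose first that $w$ never vanishes before $p$. By symmetry we may assume $w\le0$. Facts (F1) and (F2) give $Y_j\le(1+j\gamma\nu)N_0$, as required.

Otherwise, let $p'$ be the last zero of $w$ before $I_j$. For some $n\ge1$, it lies in $I_{j-n}$ or inside the following kick, so $|y(p')|\le Y_{j-n}$. Part of a kick is again a kick. Hence the path from $p'$ to $p$ is a $\gamma$-trajectory with $n$ kicks, on which we may assume $w\le0$.

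If $y(p')\le0$, then (F1) and (F2) give $Y_j\le N(p')=|y(p')|\le Y_{j-1}$, a contradiction. Thus $y(p')>0$, and $y(p)=-Y_j$ by (F1). Dividing by $y(p')$ yields a swing, so $Y_j\le\Gamma^nY_{j-n}$. This completes the induction.

Finally, $N\le N_0+\gamma\nu\sum_{i<j}Y_i$ on $I_j$, and summing the geometric series proves the proposition. $\square$

### 3.3 A destabilizing feedback

Our feedback lets the error coast through zero and brakes just before the next step. Take $S=T$ in (2), and let $q:=z/y=T(\varepsilon_v/\varepsilon_p+\alpha)$.

Given $a,\theta\ge0$, $k>0$ and $q_1>q_2>0$, let $\varphi$ be the continuous function that equals $k$ on $[-\gamma/4,q_2]$, equals $-a$ outside $(-\gamma/2,q_1)$ and at $q=\infty$, and is affine on the two remaining intervals. Set

$$
u=\operatorname{sat}_{\bar u}\left(\varepsilon_p+\frac1{\omega^2}\Big[2\alpha\varepsilon_v+\Big(\alpha^2+\frac{\theta^2}{T^2}\Big)\varepsilon_p+\frac{\varphi(q)}{T}(\varepsilon_v+\alpha\varepsilon_p)\Big]\right),
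\tag{5}
$$

with $u=0$ at $\varepsilon=0$. The argument of the saturation is odd, homogeneous of degree one and globally Lipschitz. Near $\varepsilon=0$ the saturation is inactive, and the flow is

$$
\dot y=z,\qquad \dot z=-\theta^2y-\varphi(q)z .
\tag{6}
$$

A *coasting arc* is a solution of (6) with $\varphi$ replaced by $-a$. Let $(y_c,z_c)$ be the coasting arc starting at $(1,-\gamma)$.

**Proposition 2.** *Suppose that $z_c<0$ on $[0,1]$, that $y_c(1)<-e^{\alpha T}$, and that $q_c:=z_c(1)/y_c(1)>a$. Then there are $q_1>q_2>q_c$ such that (5) makes $\mathcal A$ unstable for all sufficiently large $k$.*

**Proof:** Along (6),

$$
\dot q=-q^2-\varphi(q)q-\theta^2,\qquad \dot y/y=q .
\tag{7}
$$

Along $(y_c,z_c)$, the ratio $q$ decreases from $-\gamma$ to $-\infty$, and then from $+\infty$ to $q_c$. Choose $t_1<t_2<1$ and $\rho$ with $e^{\alpha T}<\rho<-y_c(t_1)$. Let $q_1,q_2$ be the values of $q$ at $t_1,t_2$.

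By continuous dependence, there is a positive $\eta<\min\{\gamma/4,q_2,1\}$ with the following property. Every coasting arc starting with $|q+\gamma|\le2\eta$ reaches $q_1$ with $|y|$ multiplied by at least $\rho$, and reaches $q_2$ before time $1-2\eta$. Decrease $\eta$ until also

$$
\rho_1:=(1-\eta)\,\rho\,e^{-2\eta}e^{-\alpha T(1+\eta)}>1 .
$$

None of these choices depends on $k$. For large $k$, equation (7) carries $q$ from $q_2$ into $[-\eta,\eta]$ within time $\eta$, and keeps it there.

Fix such a $k$. Take $\delta>0$ so small that, while $|\varepsilon|\le\delta$, the saturation is inactive and $\lambda$, $T\kappa$ and the rescaled step durations are within $\eta$ of $1$, $\gamma$ and $1$. Start in the jump set with $q=0$ and arbitrarily small $\varepsilon_p\ne0$. Suppose that $|\varepsilon|\le\delta$ forever.

If $|q|\le\eta$ before a jump, then $|q+\gamma|\le2\eta$ after it, and the solution coasts until $q=q_1$. Since $\varphi\ge-a$, it reaches $q_2$ no later than the coasting arc does. Thus $|q|\le\eta$ again at the next jump.

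After reaching $q_1$ we have $q\ge-\eta$, so $|y|$ retains at least the fraction $e^{-2\eta}$ of its value. By (2), $|\varepsilon_p|$ is multiplied by at least $\rho_1>1$ at every step. This contradicts $|\varepsilon|\le\delta$. $\square$

## 4 Main stability result

**Theorem 1.** *For system (1), with any $\bar r,\bar u>0$, the following hold.*

*(i) For every gait,*

$$
\cosh(\alpha_LT)=F(\gamma):=\max_{0\le\theta\le\pi}\Big(\frac{\gamma\sin\theta}{2\theta}-\cos\theta\Big),
$$

*and $F(\gamma)=\gamma/2-1$ if $\gamma\ge6$.*

*(ii) For every gait, $e^{\alpha_QT}\le\Gamma_Q(\gamma)$. If $\gamma\ge4$, in particular if $\omega T\ge2.4$, then $e^{\alpha_QT}=\gamma-1$.*

*(iii) For every gait, $e^{\alpha_NT}\le\Gamma_N(\gamma)$. If $\gamma\ge\gamma_0$, in particular if $\omega T\ge1.5$, then $\Phi(e^{\alpha_NT})=\gamma$.*

*(iv) For every gait, $\alpha_H=+\infty$.*

*For every $\alpha>0$ below one of these exact thresholds, the corresponding class contains a static Lipschitz feedback of rate $\alpha$ that makes $\mathcal A$ unstable.*

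**Proof:** *Upper bounds in (ii) and (iii).* Consider a controller of rate $\alpha$ whose certificate $V$ is a norm. Let $\Gamma$ denote $\Gamma_Q$ or $\Gamma_N$, according to the class, and suppose $e^{\alpha T}>\Gamma(\gamma)$. By right continuity, we can choose $S>T$, $\gamma'>\gamma S/T$ and $\lambda'>1$ with

$$
\vartheta:=\lambda'\,\Gamma(\gamma')\,e^{-\alpha T}<1 .
$$

In the coordinates (2), let $N(y,z):=c\,V(y,z/S-\alpha y)$, with $c$ chosen so that $\min_zN(1,z)=1$. Then $N=c\,e^{\alpha t}V(\varepsilon)/\Lambda_j$ is nonincreasing along flows near $\mathcal A$.

This norm is admissible. Indeed, let $z_0$ minimize $N(1,\cdot)$, and start with $\tau=T/2$ at a small positive multiple of $(1,z_0)$. Then $y\le N\le y(0)$ for small times, which forces $z_0\le0$.

By Section 2.2, there is $\delta>0$ such that, while $|\varepsilon|\le\delta$, the pair $(y,z)$ is a $\gamma'$-trajectory and $\lambda\le\lambda'$. Proposition 1 and $t\ge(j-3)T$ give

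$$
V(\varepsilon(t,j))\le Ce^{3\alpha T}\vartheta^{\,j}\,V(\varepsilon(0,0)).
$$

This bound holds up to and including the first instant at which $|\varepsilon|\ge\delta$, whether it is reached by a flow or by a jump. For small initial errors there is thus no such instant. Since $j\ge t/T-3$, the set $\mathcal A$ is LES.

*Lower bound in (ii).* Let $e^{\alpha T}<\gamma-1$ and take $a=0$. For $\theta=0$, the coasting arc is $(1-\gamma t,-\gamma)$. Hence the hypotheses of Proposition 2 hold for small $\theta>0$. Along (6), the derivative of $z^2+\theta^2y^2$ is $-2\varphi z^2\le0$. The destabilizing feedback (5) therefore has rate $\alpha$ with a quadratic certificate.

*Lower bound in (iii).* For $\theta=0$ and $a>0$, the coasting arc is

$$
y_c(t)=1-\gamma\,\frac{e^{at}-1}{a},\qquad z_c(t)=-\gamma e^{at}.
\tag{8}
$$

Let $e^{\alpha T}<\rho:=\Phi^{-1}(\gamma)$, and take $a:=\gamma/(\rho-1)=\ln\frac{2\rho}{\rho-1}$. Then $y_c(1)=-\rho$ and $q_c=2a$, so Proposition 2 applies. Since $q_2>2a$, we can also take $k$ so large that $q_2(1/a-1/k)>2$. Consider the norm

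$$
N:=\max\{|\ell_1|,|\ell_2|\},\qquad \ell_1:=y-z/a,\qquad \ell_2:=y+z/k .
$$

Along (6), $\dot\ell_1=(1+\varphi/a)z$ and $\dot\ell_2=(1-\varphi/k)z$, and both coefficients of $z$ are nonnegative.

The quantity $|\ell_1|$ can increase only where $\ell_1z>0$, that is, where $0<q<a$. There $|\ell_1|<|\ell_2|$. The quantity $|\ell_2|$ can increase only where $\ell_2z>0$ and $\varphi<k$, that is, where $q>q_2$, $q<-k$ or $y=0$. In each of these cases $|\ell_2|<|\ell_1|$, by the choice of $k$. Hence $N$ is nonincreasing, and (5) has rate $\alpha$ with a norm as certificate.

*Item (iv).* Fix $\alpha>0$ and take $\theta=0$. By (8), for large $a$ Proposition 2 applies with $\alpha+1$ in place of $\alpha$. We claim that all solutions of (6), without jumps, are bounded by a fixed multiple of their initial size.

While $q\in[-\gamma/2,0]$, the value $|y|$ does not increase and $|z|\le\gamma|y|/2$. By (7) and $q_2>a$, a solution with $q\notin[-\gamma/2,q_2]$ reaches $q=q_2$ within a uniformly bounded time, during which it grows by a bounded factor. The interval $[0,q_2]$ is invariant, and there $\dot q\le-kq$, so $|y|$ grows by at most $e^{q_2/k}$. This proves the claim.

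The unsaturated error flow therefore satisfies $|\varepsilon(t)|\le Ce^{-(\alpha+1)t}|\varepsilon(0)|$. Define $V(\varepsilon(0)):=\sup_{t\ge0}e^{\alpha t}|\varepsilon(t)|$ along this flow. The supremum can be restricted to a fixed compact interval, so $V$ is continuous. It is a certificate of rate $\alpha$ for a destabilizing feedback.

*Item (i).* By Lemma 1, the return map of the error just before a jump is $\varepsilon\mapsto M\varepsilon+O(|\varepsilon|^2)$, where

$$
M=e^{(A+BK)T}J,\qquad J:=\begin{bmatrix}1&0\\-\gamma/T&1\end{bmatrix}.
$$

Write the eigenvalues of $(A+BK)T$ as $-\sigma\pm i\theta$, with $\theta$ real or imaginary. Then $\det M=e^{-2\sigma}$ and $\operatorname{tr}M=e^{-\sigma}(2\cos\theta-\gamma\sin\theta/\theta)$. For $\sigma>0$, the set $\mathcal A$ is thus LES if

$$
\Big|\cos\theta-\frac{\gamma\sin\theta}{2\theta}\Big|<\cosh\sigma,
\tag{9}
$$

and unstable if the strict opposite inequality holds. Note that $F(\gamma)\ge\max\{1,\gamma/2-1\}$.

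Suppose that the feedback has rate $\alpha$ with $\cosh\alpha T>F(\gamma)$. For real $\theta\ge0$ we have $\sigma\ge\alpha T$. Reducing $\theta$ modulo $\pi$ in the sine and cosine bounds the left side of (9) by $F(\gamma)$. For $\theta=i\zeta$ with $\zeta>0$, we have $\sigma\ge\alpha T+\zeta$, and the left side equals

$$
\cosh\zeta\,\Big|1-\frac{\gamma\tanh\zeta}{2\zeta}\Big|\le F(\gamma)\cosh\zeta<\cosh(\alpha T+\zeta).
$$

So (9) holds in both cases.

If instead $\cosh\alpha T<F(\gamma)$, place the poles with $\theta$ a maximizer in the definition of $F$ and $\sigma$ slightly above $\alpha T$. The Lyapunov equation provides a quadratic certificate of rate $\alpha$, while (9) is strictly reversed.

Finally, the inequality $3\sin\theta/\theta\le2+\cos\theta$ (see Appendix B) gives $F(\gamma)=\gamma/2-1$ for $\gamma\ge6$. $\square$

Theorem 1 yields design rules that do not depend on the gait.

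**Theorem 2.** *For every gait, $\alpha_Q<\omega/2$ and $\alpha_N<3\omega/4$. Conversely, $\alpha_Q>0.496\,\omega$ when $\omega T=3.1$, and $\alpha_N>0.713\,\omega$ when $\omega T=2.15$.*

**Proof:** Let $s:=\omega T$, so that $\gamma=\gamma(s)=2s\tanh(s/2)$. The lower bounds follow from Theorem 1, because $\gamma(3.1)>5.665$ and $\gamma(2.15)>3.402>\Phi(4.633)$.

For the upper bounds, note that $\tanh X\le\min\{X,\,0.27+X/2\}$. Hence $\sqrt\gamma\le s$ and $\gamma\le s(0.54+s/2)$. Third-order Taylor polynomials give

$$
\begin{aligned}
e^{0.496s}-1-\gamma/2&\ge s\,(0.226-0.127s+0.0203s^2),\\
e^{0.71s}-1-13\gamma/14&\ge s\,(0.208-0.213s+0.0596s^2).
\end{aligned}
$$

Both quadratics have negative discriminant. Therefore $\alpha_Q\le0.496\,\omega$ if $\gamma<4$, and $\alpha_N\le0.71\,\omega$ if $\gamma<\gamma_0$.

On the half-line where $\gamma\ge4$, we have $s\ge2$ and $\gamma''=2(1-\gamma/4)\operatorname{sech}^2(s/2)\le0$. So $e^{s/2}+1-\gamma(s)$ is convex there. At $s=3.1$ its value exceeds $0.04$ and its slope lies in $(0,0.02)$. It is thus positive on the half-line, which proves $\alpha_Q<\omega/2$.

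For $\rho>2$ we have $\Phi(\rho)>\rho\ln2$, so $\Phi^{-1}(\gamma)<\gamma/\ln2$ when $\gamma\ge\gamma_0$. The function $\ln\gamma(s)-3s/4$ is concave, with derivative $1/s+1/\sinh s-3/4$. This derivative lies in $(0,0.03)$ at $s=2$ and is negative at $s=2.1$. The value at $s=2$ is below $-0.386$, so the maximum is below $-0.38<\ln\ln2$. Hence $\gamma/\ln2<e^{3s/4}$, which proves $\alpha_N<3\omega/4$. $\square$

## 5 Numerical values

The table evaluates the formulas of Theorem 1. Its last row is the gait simulated in [1], with $\omega\approx4.11\ \mathrm{s}^{-1}$ and $T=1.2$ s.

| $\omega T$ | $\alpha_L/\omega$ | $\alpha_Q/\omega$ | $\alpha_N/\omega$ | Feasibility threshold of [1], divided by $\omega$ |
|---|---|---|---|---|
| 2.4 | 0.329 | 0.458 | 0.708 | 1 |
| 4 | 0.428 | 0.476 | 0.594 | 1 |
| 4.935 | 0.411 | 0.439 | 0.530 | 1 |

For that gait, the three thresholds are $1.69$, $1.81$ and $2.18\ \mathrm{s}^{-1}$. For example, a gain placing both flow poles at $-1.6\ \mathrm{s}^{-1}$ makes the gait unstable. Every gain whose poles have real parts at most $-1.7\ \mathrm{s}^{-1}$ makes it LES.

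This also settles when the jump inequality $\Delta(Q)<0$ of [1] is needed for local stability. The other LMIs in [1] imply that the feedback has rate $\alpha$ in class L. Hence the jump inequality can be deleted whenever $\alpha>\alpha_L$.

For $\alpha<\alpha_L$, the destabilizing gain of Theorem 1(i) satisfies all the other LMIs. To see this, proceed as in the proof of [1, Proposition 2]. In the notation used there, take a small $Q>0$ with $\mathrm{He}((\alpha I+A+BK)Q)<0$, together with $X=0$, $Y=-W=-KQ$ and a small $U>0$.

## 6 Lateral motion

We now add the lateral position $\xi$ of the center of mass, measured from the stance foot toward the other foot. If the feet are $2\bar y>0$ apart, then $\ddot\xi=\omega^2(\xi-u_\xi)$, with a second saturated input $u_\xi$. At the jumps of (1), $\xi^+=2\bar y-\xi$ and $\dot\xi^+=-\dot\xi$. The periodic reference and the lateral error are

$$
\xi_r(\tau)=\bar y\,\frac{\cosh\omega(\tau-T/2)}{\cosh(\omega T/2)},\qquad \varepsilon_\xi:=(\xi-\xi_r(\tau),\ \dot\xi-\xi_r'(\tau)).
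$$

**Proposition 3.** *For every gait and every $\alpha>0$, there is a saturated linear feedback of $(\varepsilon,\varepsilon_\xi)$ that has rate $\alpha$ with a quadratic certificate and makes the set $\{\varepsilon=\varepsilon_\xi=0\}$ unstable.*

**Proof:** At a jump, let $\sigma:=\omega(T-\tau)=\omega\varepsilon_p/\bar v+O(\varepsilon_p^2)$. Substitution gives

$$
\varepsilon_\xi^+=-\varepsilon_\xi+2\bar y\,(1-\cosh\sigma,\ \omega\sinh\sigma)=-\varepsilon_\xi+cE\varepsilon+O(|\varepsilon|^2),
$$

where $c:=2\omega^2\bar y/\bar v$ and $E:=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$.

Fix $a>\alpha$ and let $A_a:=\left[\begin{smallmatrix}0&1\\-a^2&-2a\end{smallmatrix}\right]$. For any $\beta$, choose the gains so that, near zero,

$$
\dot\varepsilon=A_a\varepsilon+\beta E\varepsilon_\xi,\qquad \dot\varepsilon_\xi=A_a\varepsilon_\xi .
$$

All flow eigenvalues equal $-a$, so a quadratic certificate of rate $\alpha$ exists. The linearized return map is

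$$
\begin{bmatrix}e^{A_aT}&\beta G\\0&e^{A_aT}\end{bmatrix}\begin{bmatrix}J&0\\cE&-I\end{bmatrix},\qquad G:=\int_0^Te^{A_a(T-t)}Ee^{A_at}\,dt .
$$

Its trace is affine in $\beta$, with slope $c\operatorname{tr}(GE)=c\,e^{-aT}T^3/6>0$. For large $\beta$ the trace exceeds $4$, so an eigenvalue lies outside the unit circle. $\square$

## 7 Conclusions

For the longitudinal model of [1], decay of any norm at rate $3\omega/4$ along flows guarantees local exponential stability, with no condition on the jumps. For quadratic norms, $\omega/2$ is enough. Convexity cannot be dropped, and an extension to the lateral motion needs more than a decay rate.

All of these results are local, and they do not show that the ellipsoid of [1] lies in the basin of attraction once the jump inequality is deleted. The thresholds are worst cases over a class, so a particular controller may be stabilizing at a lower rate. The exact values of $\alpha_Q$ for $\gamma<4$ and of $\alpha_N$ for $\gamma<\gamma_0$ are not determined here.

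## A Proof of Lemma 1

Let $\sigma:=\omega(T-\tau)$. Before and after the jump, the reference equals $e^{-A\sigma/\omega}(\bar r,\bar v)$ and $e^{-A\sigma/\omega}(-\bar r,\bar v)$ respectively. Using $\cosh\sigma-1=\chi\sinh\sigma$, we obtain

$$
\begin{aligned}
\varepsilon_p&=\tfrac{\bar v}{\omega}(1-h\chi)\sinh\sigma, &\varepsilon_v&=x_v-\bar v\cosh\sigma+h\bar v\sinh\sigma,\\
\varepsilon_p^+&=\tfrac{\bar v}{\omega}(1+h\chi)\sinh\sigma, &\varepsilon_v^+&=x_v-\bar v\cosh\sigma-h\bar v\sinh\sigma .
\end{aligned}
$$

Thus $\varepsilon_p^+=\lambda\varepsilon_p$. Since $\sinh\sigma=\chi(1+\cosh\sigma)=2\chi/(1-\chi^2)$, we also have

$$
\varepsilon_v-\frac{\varepsilon_v^+}{\lambda}=\frac{2h\chi\,(x_v+\bar v)}{1+h\chi}=\kappa\,\varepsilon_p .
$$

The expressions for $\varepsilon_p$ and $\varepsilon_v$ show that $\sigma$ and $x_v-\bar v$ are $O(|\varepsilon|)$, which gives the last assertion. $\square$

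## B Proof of Lemma 2

By (F1), the kicks with $y>0$ are the first $m$ kicks, and they occur at $y\le1$. If $m=0$, then (F2) gives $N\le1$ throughout, contradicting $\rho>1$.

Let $y_*\in(0,1]$ be the position at the $m$-th kick, and let $R$ be the value of $N$ just after it. By (F2), $N\le R$ from then on, so $R\ge\rho$. The swing moves from $y_*$ to $-\rho$ in time at most $d$.

*Item (a).* We have $R\le1+m\gamma\nu$. When $y\le0$, the identity $(0,w)=(y,z)+(-y,\mu y)$ gives $\nu|w|\le R+|y|$. Hence

$$
-\dot y=|w|+\mu y\le(R+|y|)/\nu .
$$

Integrate from $y=0$ to $y=-\rho$, and use $\ln(1+X)\ge X\ln2$ on $[0,1]$. This gives

$$
d\ge\nu\ln\Big(1+\frac\rho R\Big)\ge\frac{R-1}{m\gamma}\,\frac{\rho}{R}\,\ln2\ge\frac{(\rho-1)\ln2}{m\gamma}.
$$

*Item (b).* Here $m=d=1$. The state $(y_*,z_*)$ just before the kick satisfies $N\le1$ and $z_*\le-\mu y_*\le0$. By convexity, there is a linear form $\ell(y,z)=c_1y-c_2z$ with $\ell\le N$ everywhere and $\ell=R$ just after the kick. Since $\ell(y_*,z_*)\le1$, we get

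$$
c_2\gamma y_*\ge R-1>0,\qquad c_1y_*\le1+c_2z_*\le1 .
$$

Put $X:=y/y_*$. After the kick, the inequality $\ell\le R$ reads

$$
-\dot X\le b\,(1-\beta X),\qquad \beta:=\frac{c_1y_*}{R}\le\frac1\rho,\qquad b:=\frac{R}{c_2y_*}\le\frac{\gamma\rho}{\rho-1}.
$$

The variable $X$ moves from $1$ to $-\rho/y_*\le-\rho$ within unit time. By comparison with the corresponding linear equation, it cannot reach a zero of $1-\beta X$ lying below $1$. Therefore $-1/\rho<\beta\le1/\rho$, and

$$
I(\beta):=\int_{-\rho}^1\frac{dX}{1-\beta X}\le b\le\frac{\gamma\rho}{\rho-1}.
\tag{10}
$$

The function $I$ is convex. With $p:=\rho/(\rho-1)$, direct integration gives

$$
I(1/\rho)=\rho\ln 2p,\qquad I'(1/\rho)=\rho^2\big(p-\tfrac12-\ln2p\big).
$$

If $\rho\ge5/2$, then $1<p\le5/3$, and $p-\tfrac12-\ln2p\le\tfrac76-\ln\tfrac{10}3<0$. So $I(\beta)\ge I(1/\rho)$, and (10) yields $\Phi(\rho)\le\gamma$.

If $\rho\le5/2$, Jensen's inequality gives

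$$
I(\beta)\ge\frac{\rho+1}{1+\beta(\rho-1)/2}\ge\frac{2\rho(\rho+1)}{3\rho-1}\ge\frac{14}{13}\rho ,
$$

and (10) yields $\rho\le1+13\gamma/14$.

*Item (c).* Completing the square gives $N^2=y^2+w^2/\theta^2$ for some $\theta>0$. While $y>0$, consider the positive part of

$$
|w|-\theta\sqrt{1-y^2}=\theta\Big(\sqrt{N^2-y^2}-\sqrt{1-y^2}\Big).
$$

It is nondecreasing in both $N$ and $y$, and is thus nonincreasing along flows. It starts at zero, and each kick increases it by at most $\gamma y$. The value $w_*$ just after the $m$-th kick therefore satisfies

$$
|w_*|\le\theta\sqrt{1-y_*^2}+\gamma y_*+(m-1)\gamma .
\tag{11}
$$

From then on, $-\dot y\le W(y)+\mu y$, where $W(y):=\theta\sqrt{R^2-y^2}$. The right side is concave, and positive on $[0,y_*]$. It must also be positive on $(-\rho,0)$, since otherwise $y$ could not reach $-\rho$. Hence

$$
d\ge\int_{-\rho}^{y_*}\frac{dy}{W(y)+\mu y}\ge\int_{-\rho}^{y_*}\frac{dy}{W(y)}=\frac{\psi}{\theta},\qquad
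\psi:=\arcsin\frac{y_*}{R}+\arcsin\frac{\rho}{R}\in(0,\pi).
$$

On $(-\rho,-y_*)$ the second inequality holds pointwise. On $[-y_*,y_*]$ it follows by pairing $y$ with $-y$, because $\frac1{W+\mu y}+\frac1{W-\mu y}\ge\frac2W$.

By the definition of $\psi$, we have $\rho=(|w_*|/\theta)\sin\psi-y_*\cos\psi$. Insert (11), use $1/\theta\le d/\psi$ and $0<\sin\psi\le\psi$, and apply the Cauchy–Schwarz inequality to the unit vector $(\sqrt{1-y_*^2},\,y_*)$. The result is

$$
\rho\le H(d\gamma)+(m-1)d\gamma,\qquad H(X):=\Big[\sin^2\psi+\Big(X\frac{\sin\psi}{\psi}-\cos\psi\Big)^2\Big]^{1/2}.
$$

The function $H$ is convex and 1-Lipschitz, with $H(0)=1$. If $H(4)\le3$, then $H(X)\le\max\{1+X/2,\,X-1\}$ for all $X\ge0$, and (c) follows.

It remains to prove $H(4)\le3$. This is equivalent to the known Wilker-type inequality $f(2\psi)\ge0$, where

$$
f(X):=X^2+X\sin X-4(1-\cos X).
$$

We have $f(0)=f'(0)=0$ and $f''(2\psi)=4\sin\psi\,(\sin\psi-\psi\cos\psi)\ge0$ for $\psi\in[0,\pi]$. Thus $f\ge0$ on $[0,2\pi]$, as required. The same argument gives $f'(X)=2X+X\cos X-3\sin X\ge0$, which is the Cusa–Huygens inequality used in Theorem 1(i). $\square$
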